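# A short convergence proof for Sequential Convex Programming with inner-convex approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that sequential convex programming with inner-convex approximations is recursively feasible, descending, and convergent to a Karush–Kuhn–Tucker point. This is the main theorem of Virgili-Llop and Romano (2018). Its convergence claim is false as printed, even for quadratic functions of one variable, so it is proved here in corrected form. Feasibility and descent hold under the original hypotheses. Regular cluster points are Karush–Kuhn–Tucker points if the approximations are uniformly tangent. The whole sequence converges for analytic data under two curvature bounds. The proof compares each iterate with one explicit trial point, and it needs no duality, subproblem multipliers, or nonsmooth analysis. Counterexamples are given for the removal of each added hypothesis other than analyticity.

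## 1. Introduction

An optimizer running on board a vehicle may be stopped at any iteration, so each iterate should be admissible and no worse than the last. Sequential convex programming (SCP) achieves this when every non-convex function is replaced by a tangent convex upper bound, called an inner-convex approximation. The method goes back to Marks and Wright [1].

Virgili-Llop and Romano [2, Theorem 1], crediting [1], state the following. If the first convex problem is feasible and the cost is bounded below, then the iterates are admissible, their cost does not increase, and they converge to a Karush–Kuhn–Tucker (KKT) point.

The last claim is false. Minimize $(x+1)^2$ subject to $-x^2\le0$, keeping the cost and linearizing the constraint. From $x_0=1$ the iterates are $2^{-k}$. Their limit is neither a KKT point nor a local minimizer.

Correct results with further hypotheses are known. Cluster points are treated in [3, 4, 5]. The shortest argument we know is that of Razaviyayn, Tseng and Luo [4, Theorem 4]. It passes to a limiting convex problem and applies the KKT theorem there under Slater's condition.

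Convergence of the whole sequence, which is what [2] asserts, has taken much more work. Bolte and Pauwels [6] obtain it for semi-algebraic or definable approximations, by applying the nonsmooth Kurdyka–Łojasiewicz inequality to the value function of the subproblem. Later proofs for particular approximations use a potential containing the indicator function of the subproblem's constraints [7], a Lyapunov function built from its multipliers [8], or approximate subdifferentials of an exact penalty [9]. These works also treat nonsmooth terms and rates, which are not considered here.

### 1.1. Contributions

We prove the corrected theorem, including convergence of the whole sequence, from two inequalities for one optimality residual $\rho$.

1. A step lowers the cost by at least a multiple of $\rho$. This is seen by inserting one trial point into the convex problem.
2. A power of the remaining cost gap is at most a multiple of $\sqrt\rho$. This is seen by writing the multipliers in the Lagrangian as squares.

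No optimality conditions for the convex problems are used, no limiting problem is formed, and the cost is the only Lyapunov function. As a result, the approximations need not depend continuously or definably on the expansion point.

For cluster points the proof is about as long as that of [4], but it invokes no multiplier or separation theorem. For the whole sequence it replaces the machinery of [6–9] by about one page. The only outside result is Łojasiewicz's classical inequality for a single unconstrained analytic function [10].

Several ingredients are borrowed. The trial direction is that of Pironneau and Polak [11], in the tradition of feasible-direction methods [12]. The final summation is Łojasiewicz's, in the discrete form of [13]. Squaring a variable to remove a sign constraint is an old device, and Łojasiewicz-type inequalities are applied to Lagrangians in [8, 14]. The contribution is to combine these so that no analysis of the subproblem is needed.

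### 1.2. Organization of the paper

Sections 2 and 3 describe the problem and the procedure. Section 4 states and proves the theorem. Section 5 gives the counterexamples, and Section 6 checks the hypotheses for the usual approximations.

## 2. Non-convex problems with linear equality constraints

Let $f_0,\dots,f_p:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $h_1,\dots,h_q$ be affine.

**Problem $P$.**
$$
\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1\le i\le p),\qquad h_j(x)=0\ \ (1\le j\le q).
$$

Points satisfying the constraints are called *admissible*, and they form a closed set $\mathcal D$.

The equalities are removed by restricting every function to the affine set $\{h=0\}$, in orthonormal coordinates. A gradient vanishes on that set's direction space exactly when it is a combination of the $\nabla h_j$, so the KKT points are unchanged. We therefore take $q=0$.

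Let $\Lambda=\{\lambda\in\mathbb R^{p+1}:\lambda_i\ge0,\ \sum_{i=0}^p\lambda_i=1\}$. For $x\in\mathcal D$ and $\lambda\in\Lambda$ define
$$
v=\sum_{i=0}^p\lambda_i\nabla f_i(x),\qquad s=-\sum_{i=1}^p\lambda_if_i(x)\ge0,\qquad \rho(x,\lambda)=\|v\|^2+s. \tag{1}
$$
Stationarity is $v=0$ and complementary slackness is $s=0$. Thus $x$ is a *Fritz John point* if $\rho(x,\lambda)=0$ for some $\lambda\in\Lambda$. It is a *KKT point* if this holds with $\lambda_0>0$, the multipliers being $\lambda_i/\lambda_0$. In [2], "locally optimal solution" means KKT point.

A point $x\in\mathcal D$ is *regular* if some $w$ satisfies $\nabla f_i(x)^Tw<0$ for all $i\ge1$ with $f_i(x)=0$. This is the Mangasarian–Fromovitz condition. At a regular point,
$$
\rho(x,\lambda)=0\quad\Longrightarrow\quad\lambda_0>0, \tag{2}
$$
because $s=0$ and $\lambda_0=0$ would give $v^Tw<0$.

## 3. The SCP procedure

An *inner-convex approximation* of $f_i$ around $x_k$ is a convex function $g_i^k$, differentiable at $x_k$, with
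$$
g_i^k\ge f_i,\qquad g_i^k(x_k)=f_i(x_k),\qquad\nabla g_i^k(x_k)=\nabla f_i(x_k). \tag{3}
$$
Starting from a guess $x_0$, the procedure takes $x_{k+1}$ to be any solution of the following problem.

**Problem $P_k$.**
$$
\text{minimize } g_0^k(x)\quad\text{subject to}\quad g_i^k(x)\le0\ \ (1\le i\le p).
$$

Any equality constraints are kept in $P_k$. They then hold from $x_1$ on, so the reduction of Section 2 applies whatever $x_0$ is. As in [2], a feasible $P_k$ is understood to attain its minimum.

The error of linearizing the approximations is
$$
\omega_k(r)=\max_{0\le i\le p}\ \max_{\|d\|\le r}\ \big[g_i^k(x_k+d)-f_i(x_k)-\nabla f_i(x_k)^Td\big].
$$
By (3), $\omega_k(r)=o(r)$ as $r\to0$ for each fixed $k$. The decrease in cost is denoted by $\Delta_k=f_0(x_k)-f_0(x_{k+1})$.

## 4. Convergence of SCP with inner-convex approximations

**Theorem 1.** *Suppose that the first convex problem $P_0$ is feasible and that $f_0$ is bounded below on $\mathcal D$.*

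*(i) Every $P_k$ is feasible. The iterates $x_1,x_2,\dots$ are admissible, and their costs are non-increasing and convergent.*

*Let $\bar x$ be a cluster point of the iterates, let $B$ be a closed ball of positive radius centered at $\bar x$, and put $\omega(r)=\sup\{\omega_k(r):k\ge1,\ x_k\in B\}$.*

*(ii) If $\omega(r)=o(r)$ as $r\to0$, then $\bar x$ is a Fritz John point. If $\bar x$ is also regular, it is a KKT point.*

*(iii) Suppose that $\bar x$ is regular, that the $f_i$ are real analytic near $\bar x$, and that $\omega(r)=O(r^2)$. Suppose also that, for some $\sigma>0$, the function $g_0^k-\sigma\|\cdot\|^2$ is convex whenever $x_k\in B$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and the whole sequence converges to the KKT point $\bar x$.*

The proof rests on two propositions. For admissible $x_k$, let $\lambda^k$ minimize $\frac12\|v\|^2+s$ over $\Lambda$, with $v$ and $s$ evaluated at $x_k$. Put $\rho_k=\rho(x_k,\lambda^k)$.

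**Proposition 1.** *Let $x_k\in\mathcal D$ and $0<t\le1$. If $\omega_k(t\sqrt{\rho_k})\le t\rho_k/2$, then $\Delta_k\ge t\rho_k/2$.*

*Proof.* Let $v,s$ be the values at $(x_k,\lambda^k)$, and put $c_0=0$ and $c_i=-f_i(x_k)$ for $i\ge1$. At the minimizer $\lambda^k$, the derivative of $\frac12\|v\|^2+s$ toward the $i$-th vertex of $\Lambda$ is non-negative. This derivative is $(\nabla f_i(x_k)-v)^Tv+c_i-s$, so
$$
\nabla f_i(x_k)^Tv+c_i\ge\rho_k\qquad(0\le i\le p).
$$
Take the trial point $z=x_k-tv$. Since $\|v\|\le\sqrt{\rho_k}$,
$$
g_i^k(z)\le f_i(x_k)-t\nabla f_i(x_k)^Tv+t\rho_k/2\le f_i(x_k)+tc_i-t\rho_k/2 .
$$
For $i\ge1$ the right side is at most $(1-t)f_i(x_k)\le0$, so $z$ is admissible for $P_k$. The case $i=0$ then gives
$$
f_0(x_{k+1})\le g_0^k(x_{k+1})\le g_0^k(z)\le f_0(x_k)-t\rho_k/2.\qquad\square
$$

The second proposition is needed only for part (iii). It uses the following classical result.

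**Łojasiewicz's inequality** ([10]; see [15, Theorem 1] for a proof). *If $\Phi$ is real analytic near a point where it vanishes, then $|\Phi|^\theta\le C\|\nabla\Phi\|$ near that point, for some $\theta\in[\frac12,1)$ and $C>0$.*

If $\Phi$ is analytic near a compact set $K$, a single pair $\theta,C$ serves at all points of $K$ where $|\Phi|$ is small enough. To see this, cover the zeros of $\Phi$ in $K$ by finitely many such open neighborhoods on which $|\Phi|\le1$, and take the largest $\theta$ and $C$. On the rest of $K$, $|\Phi|$ is bounded away from zero.

Below, $C$ denotes a constant that may change from one occurrence to the next.

**Proposition 2.** *Let the $f_i$ be real analytic near a compact set $S\subseteq\mathcal D$, and let $f^*\in\mathbb R$ and $0<a\le1$. There are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that*
$$
|f_0(x)-f^*|^\theta\le C\sqrt{\rho(x,\lambda)}
$$
*whenever $x\in S$, $\lambda\in\Lambda$, $\lambda_0\ge a$, and $|f_0(x)-f^*|+\rho(x,\lambda)\le\eta$.*

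*Proof.* The function
$$
\Phi(x,y)=f_0(x)-f^*+\sum_{i=1}^py_i^2f_i(x)
$$
is analytic near the compact set $S\times\{\|y\|^2\le1/a\}$. At $y_i=\sqrt{\lambda_i/\lambda_0}$ we have
$$
\Phi=f_0(x)-f^*-\frac{s}{\lambda_0},\qquad
\|\nabla\Phi\|^2=\frac{\|v\|^2}{\lambda_0^2}+\frac4{\lambda_0}\sum_{i=1}^p\lambda_if_i(x)^2\le C\rho,
$$
since $f_i^2\le-Cf_i$ on $S$ for $i\ge1$. Also $|\Phi|\le\eta/a$, so Łojasiewicz's inequality applies if $\eta\le1$ is small enough. Using $\rho\le1$ and $\frac12\le\theta<1$,
$$
|f_0(x)-f^*|^\theta\le|\Phi|^\theta+(\rho/a)^\theta\le C\sqrt\rho.\qquad\square
$$

*Proof of Theorem 1.* **(i)** If $P_k$ is feasible, then $f_i(x_{k+1})\le g_i^k(x_{k+1})\le0$ for $i\ge1$, so $x_{k+1}\in\mathcal D$. If $x_k\in\mathcal D$, then $x_k$ is admissible for $P_k$ by (3), and
$$
f_0(x_{k+1})\le g_0^k(x_{k+1})\le g_0^k(x_k)=f_0(x_k). \tag{4}
$$
Induction and the lower bound on $f_0$ give (i). In particular $\Delta_k\to0$.

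**(ii)** Take any subsequence along which $x_k\to\bar x$ and $\lambda^k$ converges, say to $\bar\lambda$. One exists because $\Lambda$ is compact. Along it, $\rho_k\to\bar\rho=\rho(\bar x,\bar\lambda)$.

Suppose $\bar\rho>0$, and fix $t\in(0,1]$ with $\omega(2t\sqrt{\bar\rho})\le t\bar\rho/4$. Far along the subsequence we have $x_k\in B$ and $\bar\rho/2\le\rho_k\le4\bar\rho$. Proposition 1 then gives $\Delta_k\ge t\bar\rho/4$, contradicting $\Delta_k\to0$. Hence $\bar\rho=0$. If $\bar x$ is regular, then $\bar\lambda_0>0$ by (2).

**(iii)** For all small $a>0$, we have $\lambda_0^k\ge a$ whenever $k\ge1/a$ and $\|x_k-\bar x\|\le a$. Otherwise some subsequence as in (ii) would have $\bar\lambda_0=0$. Fix such an $a\le1$, small enough that the closed ball $B_a$ of radius $a$ about $\bar x$ lies in $B$ and in the region of analyticity. Put $e_k=f_0(x_k)-f_0(\bar x)$, so that $e_k\downarrow0$ and $\Delta_k=e_k-e_{k+1}$.

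Consider large $k$ with $x_k\in B_a$. For these $k$ the $\rho_k$ are bounded, so $\omega(t\sqrt{\rho_k})\le Ct^2\rho_k\le t\rho_k/2$ for one fixed small $t$. Proposition 1 gives $\rho_k\le2\Delta_k/t$, which tends to zero. Proposition 2, with $S=B_a\cap\mathcal D$ and $f^*=f_0(\bar x)$, then gives
$$
e_k^\theta\le C\sqrt{\Delta_k}. \tag{5}
$$
The midpoint of $x_k$ and $x_{k+1}$ is admissible for $P_k$, so strong convexity yields
$$
g_0^k(x_{k+1})\le\tfrac12g_0^k(x_k)+\tfrac12g_0^k(x_{k+1})-\tfrac\sigma4\|x_{k+1}-x_k\|^2 .
$$
With (4), this gives $\sigma\|x_{k+1}-x_k\|^2\le2\Delta_k$. By (5) and the concavity of $e\mapsto e^{1-\theta}$,
$$
\|x_{k+1}-x_k\|\le C\sqrt{\Delta_k}\le C\,\frac{e_k-e_{k+1}}{e_k^\theta}\le C_1\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big), \tag{6}
$$
with $C_1$ independent of $k$. If $e_k=0$, then $\Delta_k=0$ and both ends of (6) vanish.

As $\bar x$ is a cluster point, there are arbitrarily large $m$ with $\|x_m-\bar x\|+C_1e_m^{1-\theta}<a$. Summing (6) from such an $m$ shows, by induction, that all later iterates lie in $B_a$ and that
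$$
\sum_{k\ge m}\|x_{k+1}-x_k\|\le C_1e_m^{1-\theta}.
$$
The sequence therefore converges, and its limit is $\bar x$. $\square$

**Remark 1.** If $x_k\in\mathcal D$ and $\Delta_k=0$, then Proposition 1 with small $t$ forces $\rho_k=0$. Thus a regular point at which the procedure stalls is a KKT point, with no uniformity hypothesis. This is the fixed-point situation considered in the proof in [2].

**Remark 2.** Analyticity enters only through Łojasiewicz's inequality for $\Phi$. That inequality also holds for continuously differentiable semi-algebraic functions [16], so (iii) holds for such $f_i$ as well. This recovers the convergence of the moving balls method [6, Theorem 2.1(i)].

## 5. Counterexamples to the original statement

Each example below satisfies all the hypotheses of [2, Theorem 1] and contradicts its convergence claim. Each lacks just one of the hypotheses added in Theorem 1(iii). Only the second has a constraint.

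**Example 1 (no cluster point).** Let $f_0=e^x$ and $g_0^k=e^x+(x-x_k)^2$. Then $x_k-x_{k+1}=\frac12e^{x_{k+1}}$, so $x_k\to-\infty$. The problem has no KKT point.

**Example 2 (no regularity).** Let $f_0=g_0^k=(x+1)^2$, $f_1=-x^2$, $g_1^k=x_k^2-2x_kx$, and $x_0=1$. These are the Taylor-based approximations of [2]. The convex constraint reads $x\ge x_k/2$, so every $P_k$ is strictly feasible and $x_k=2^{-k}$. The limit is not a KKT point, since $f_0'(0)=2$ and $f_1'(0)=0$. It is not a local minimizer either, since $\mathcal D=\mathbb R$.

**Example 3 (no uniform tangency).** Let $f_0=x^2$, $g_0^k=x^2+(2^{k+1}+1)(x-x_k)^2$, and $x_0=2$. Then $x_k=1+2^{-k}\to1$, while $f_0'(1)\ne0$.

In the last two examples $x=(\alpha,\beta)$, $f_0=\alpha^2$, and $x_0=(1,1)$. Part (ii) applies to both, but the iterates do not converge.

**Example 4 (no uniform strong convexity).** Let
$$
g_0^k=\alpha^2+(\alpha-\alpha_k)^2+\big(\alpha-\alpha_k-\tfrac14\alpha_k\beta_k(\beta-\beta_k)\big)^2 .
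$$
Each $P_k$ has a unique solution, and $x_k=(2^{-k},(-1)^k)$.

**Example 5 ($o(r)$ in place of $O(r^2)$).** For signs $\varepsilon_k=\pm1$, let
$$
g_0^k=\alpha^2+(\beta-\beta_k)^2+\tfrac32\big|\alpha-\alpha_k+\varepsilon_k\alpha_k(\beta-\beta_k)\big|^{4/3}.
$$
Here $\sigma=1$ and $\omega(r)=O(r^{4/3})$. Setting the gradient to zero gives
$$
\alpha_k=\alpha_{k+1}(1+\alpha_k^2+\alpha_{k+1}^2),\qquad\beta_{k+1}-\beta_k=\varepsilon_k\alpha_k\alpha_{k+1}.
$$
Hence $\alpha_k\downarrow0$, so $\prod_k(1+\alpha_k^2+\alpha_{k+1}^2)=\infty$ and $\sum_k\alpha_k^2=\infty$. Since $\alpha_{k+1}/\alpha_k\to1$, the step lengths $\alpha_k\alpha_{k+1}$ tend to zero and have infinite sum. The signs can thus be chosen so that $\beta_k$ stays bounded and crosses $[0,1]$ infinitely often.

## 6. Application to common inner-convex approximations

A cluster point exists whenever $\{x\in\mathcal D:f_0(x)\le f_0(x_1)\}$ is bounded. The conditions on $\omega$ hold for the standard constructions.

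### 6.1. Continuous families

Let $g_i^k=G_i(\cdot,x_k)$, where $G_i$ is jointly continuous and $G_i(\cdot,y)$ is an inner-convex approximation around each $y\in\mathcal D$. Write $\omega_y(r)$ for the linearization error at $y$. The ratio $\omega_y(r)/r$ is continuous in $y$. By convexity and (3), it decreases to zero as $r\downarrow0$. Dini's theorem on $B\cap\mathcal D$ gives $\omega(r)=o(r)$.

Moreover, if $G_i(z,\bar x)<0$ for all $i\ge1$, then convexity shows that $\bar x$ is regular, with $w=z-\bar x$. Part (ii) therefore contains the smooth, unit-step case of [4, Theorem 4].

### 6.2. Difference-of-convex and Taylor-based approximations

Suppose that $f_i=\phi_i-\psi_i$ with $\phi_i,\psi_i$ convex and differentiable, and that $\psi_i$ is linearized. The error $\omega_k$ is then that of the $\phi_i$. Hence $\omega(r)=O(r^2)$ if the $\nabla\phi_i$ are locally Lipschitz.

Consider next the truncated Taylor-based approximations of [2, Section 7], with bounded regularization weights. Their error is a finite sum of terms of degree at least two, with coefficients bounded on $B$. Again $\omega(r)=O(r^2)$. The truncated scheme enforces $g_i^k\ge f_i$ only at the accepted point $x_{k+1}$. This suffices, because the proof of Theorem 1 uses that inequality nowhere else.

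For these Taylor-based approximations, the strong convexity in (iii) holds on a small ball $B$ if $\nabla^2f_0(\bar x)\succ0$. For any approximation it can be enforced by adding $\sigma\|x-x_k\|^2$ to $g_0^k$, which preserves (3) and the conditions on $\omega$.

## 7. Concluding remarks

The feasibility and descent claims of [2, Theorem 1] hold under the original hypotheses, from the first admissible iterate on. The convergence claim needs more. With uniform tangency, one trial point shows that regular cluster points are KKT points. With analytic data and two curvature bounds, the same trial point and the classical Łojasiewicz inequality show that the whole sequence converges. The quadratic rate asserted separately in [2, Theorem 2] is not addressed here.
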